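# No-Regret Bayesian Optimization via Localized Conformal Calibration: The Role of the Equilibrium Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized online conformal prediction (CP) has been proposed as a way to protect Bayesian optimization (BO) against a misspecified Gaussian process (GP). Its guarantees concern the queried points, and do not say whether those points are near-optimal. We ask which localization kernels lead the optimizer to the maximum, and we answer this for an optimizer that queries the maximizer of its calibrated upper bound. The regret is sublinear for every continuous objective and every stable surrogate if and only if every minimum-energy measure of the kernel has full support. Stable surrogates include arbitrarily misspecified GPs. The usual radial kernels fail this test on every convex body of dimension at least two. With the radial basis function kernel on a box, the queries concentrate on a finite grid that depends neither on the objective nor on the GP. Periodizing the kernel removes the defect. With a rough periodic kernel, calibration alone attains the minimax simple regret up to a logarithm, using one bit per query and no knowledge of the smoothness.

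## I. Introduction

### A. Motivation

BO selects its queries with a surrogate model, and a wrong model can keep it away from the optimum indefinitely. Kim, Zecchin, Park, Kang and Simeone [1] proposed LOCBO, which corrects the surrogate through an input-dependent threshold learned by localized online CP [2]. In their experiments, localization also changes where the optimizer searches.

There is a simple reason to expect this. A covered observation lowers the upper bound near the query and pushes the optimizer away. A miscovered observation raises the bound and holds the optimizer in place. The localization kernel therefore acts as an exploration rule. This paper determines where that rule leads.

### B. State of the Art

The CP-based schemes CBO [3], OCBO [4] and LOCBO [1] come with coverage guarantees. The last two also relate the realized utility of a query to its predicted utility. None of these statements involves the maximum of the objective. A regret bound for a conformal-style bandit policy appears in [5], for finitely many arms and with a separate exploration bonus.

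Outside CP, the regret bounds for misspecified kernel bandits in [6], [7] contain a term linear in the horizon, proportional to the approximation error. Model-free methods [8], [9] avoid this term by using an explicit search tree. Optimization without a correct model is thus known to be possible. To our knowledge, it was not known whether calibration can supply the necessary exploration, or with which kernels.

### C. Main Contributions

We study the update of [1], [2] combined with an upper-bound acquisition rule. We call the resulting scheme *calibrated upper-bound BO* (CUBO). Section IV-A lists its differences from LOCBO.

- We show that CUBO is exactly a kernel herding procedure that runs a sequential sign test at each of its points (Lemma 2).
- We prove a finite-horizon optimization guarantee under arbitrary misspecification (Theorem 1), and characterize the kernels that give sublinear regret (Theorem 2).
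- We show that calibration without any GP attains the minimax rate up to a logarithm, adaptively to the smoothness (Theorem 3).
- We show that the usual radial kernels have blind regions and that periodic kernels have none (Proposition 1).

| Method | Guarantee on the objective value |
|---|---|
| CBO [3], OCBO [4], LOCBO [1] | No comparison with the maximum |
| CUBO, radial basis function (RBF) kernel on a box | Asymptotically at most the best value on a fixed finite grid |
| CUBO, periodic kernel | Average value converges to the maximum |

### D. Organization

Section II states the problem and Section III recalls the tools. Section IV presents CUBO and its guarantees, and Section V applies them to specific kernels. Section VI concludes. All proofs are in the Appendix.

## II. Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $f:\mathcal X\to[0,1]$ be continuous with maximum $f^*$. At round $t$, the optimizer selects $x_t$ using the history $\mathcal F_{t-1}$ and observes $y_t=f(x_t)+\xi_t$. Its regret is
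$$R_T=\sum_{t=1}^T\mathbb E[f^*-f(x_t)].$$
We fix a miscoverage level $\alpha\in\{1/2,1/3,1/4,\dots\}$.

**Assumption 1 (Identifiable quantile).** For each $\epsilon\in(0,1]$ there is $\psi(\epsilon)\in(0,\epsilon]$ such that, for all $t$,
$$\Pr[\xi_t>\epsilon\mid\mathcal F_{t-1}]\le\alpha-\psi(\epsilon),\qquad \Pr[\xi_t>-\epsilon\mid\mathcal F_{t-1}]\ge\alpha+\psi(\epsilon).$$

For $\alpha=1/2$, this says that zero is, uniformly, the unique median of the noise. The noise may be heavy-tailed, asymmetric and input-dependent. For other levels, $f$ is the $(1-\alpha)$-quantile of the observation. Under homoscedastic noise, this quantile differs from the noiseless objective only by a constant.

## III. Prior Art: Localized Calibration and Kernel Energy

### A. Localized Online CP

Online CP [10] adjusts a scalar threshold after each coverage or miscoverage event. Its localized version [2] uses a threshold $c_t+g_t(\cdot)$, and adds to $g_t$ a multiple of $k(x_t,\cdot)$ at every round.

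**Assumption 2 (Localization kernel).** The kernel $k$ is continuous, nonnegative and positive semidefinite, with $k(x,x)=\kappa$ for all $x$.

In particular, $0\le k\le\kappa$.

### B. Equilibrium Measures

For finite signed measures, write $\langle\mu,\mu'\rangle=\iint k\,d\mu\,d\mu'$. The *energy* of $\mu$ is $\|\mu\|^2=\langle\mu,\mu\rangle$. Let $w$ be the minimum energy of a probability measure on $\mathcal X$. The minimizers are called *equilibrium measures*.

We use the following standard facts [11], [12], which follow from compactness and convexity. Equilibrium measures exist. A probability measure $\mu^\star$ is one of them if and only if its potential
$$V(x)=\int k(x,x')\,\mu^\star(dx')$$
is at least $\|\mu^\star\|^2$ everywhere. In that case $V=w$ on the support of $\mu^\star$, and $V$ does not depend on which equilibrium measure is chosen. Define
$$\mathcal S=\bigcap_{\mu^\star}\operatorname{supp}\mu^\star,\qquad \mathcal C=\{x\in\mathcal X:V(x)=w\},$$
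so that $\mathcal S\subseteq\mathcal C$.

Greedy minimization of the energy is a form of kernel herding [11], [13], which is in turn a conditional gradient method [14].

## IV. Calibrated Upper-Bound Bayesian Optimization

### A. Overview

A *surrogate* is a continuous function computed from past data, such as an upper quantile of a GP predictive distribution.

> **Algorithm 1: CUBO**
>
> **Input:** kernel $k$, step size $\eta\in(0,1]$, slack $\rho\in[0,1]$. Set $c_1=0$, $g_1=0$, $I_1=0$.
>
> For $t=1,2,\dots$:
> 1. Set $n(t)=1+\max_{i\le t}I_i$. If this value is new, compute the surrogate $s_{n(t)}$ from the data so far.
> 2. Query a maximizer $x_t$ of $U_t=s_{n(t)}-c_t-g_t$. If $n(t)=n(t-1)$, break ties in favor of $x_{t-1}$.
> 3. Observe $y_t$ and set $e_t=\mathbb 1\{y_t>U_t(x_t)\}$.
> 4. Set $I_{t+1}=I_t+1-e_t/\alpha$ and
> $$c_{t+1}=c_t+\eta(\alpha-\rho-e_t),\qquad g_{t+1}=g_t+\eta(\alpha-e_t)k(x_t,\cdot).\tag{1}$$

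For $\rho=0$, rule (1) is the update of [1] with a constant step and no regularization. The experiments in [1] are close to this regime. CUBO differs from LOCBO in three further ways:

- It calibrates and maximizes a one-sided bound, whereas LOCBO maximizes an expected utility under a denoised posterior.
- It refits the surrogate only when $I_t$ sets a record.
- It allows a slack $\rho$, which raises $U_t$ by the same amount at every input.

Our theorems concern CUBO, and we do not claim them for LOCBO itself.

Some optimism, from the slack or from the surrogate, is necessary. If $\rho=0$ and $s_1$ lies below every possible observation, the first query is repeated forever. On the other hand, the slack favors no input, and with a constant kernel every query simply maximizes the surrogate.

### B. Visits and Sites

Write $h=\alpha\eta$, $K=1+k$, $\bar\kappa=1+\kappa$ and $\bar w=1+w$. *Visit* $n$ consists of the rounds with $n(t)=n$. It starts at round $\tau_n$ and has length $\Lambda_n$. Its *site* is $z_n=x_{\tau_n}$. Let $J_t=n(t)-1-I_t\ge0$.

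**Lemma 1 (Stability of GPs)** and **Lemma 2 (Herding representation)** below are the two structural facts that we need. The first concerns the total movement of the surrogate. With $N=n(T)$ and $p_n=\|s_n-s_{n-1}\|_\infty$, define
$$P_T=\|s_1\|_\infty+\sum_{n=2}^Np_n.$$

**Assumption 3 (Stable surrogate).** For some $\gamma\in[0,1)$, we have $\mathbb EP_T=O(T^\gamma)$ uniformly in $\eta$ and $\rho$.

**Lemma 1.** *Fix a zero-mean GP prior with Hölder continuous covariance and a nominal noise variance $\sigma^2>0$. If $\mathbb Ey_t^2$ is uniformly bounded, then every fixed quantile of the GP predictive distribution is a stable surrogate.*

No relation between the GP and the true objective or noise is required. The moment condition can be enforced by clipping the observations passed to the GP.

**Lemma 2.** *Under Assumption 2, the sites satisfy*
$$z_n\in\arg\max_x\Big\{s_n(x)-h\sum_{j<n}K(z_j,x)\Big\}.\tag{2}$$
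*Throughout visit $n$, we have $x_t=z_n$ and*
$$U_t=s_n-h\sum_{j<n}K(z_j,\cdot)+\rho\eta(t-1)+hJ_tK(z_n,\cdot).\tag{3}$$

Thus, given the surrogates, the observations determine only how long the optimizer stays at each site. Within a visit, the bound follows an up-and-down experiment [15]. The optimizer leaves quickly if the bound starts above $f(z_n)$, and it may stay very long if the bound starts below. This resembles stay-with-a-winner rules for infinitely many arms [16], and exploration by optimistic initial values [17].

### C. Theoretical Guarantees

The first result depends on the kernel only through $\kappa$ and the energy cost $\Delta$ of avoiding the good inputs.

**Theorem 1 (Finite-horizon guarantee).** *Let Assumptions 1 and 2 hold, with $T\ge3$, $\eta\le1/3$ and $\rho=\sqrt\eta$. Let $\theta\in[0,1]$ and $\Delta\in(0,1]$ be such that every probability measure on $\{f\le\theta\}$ has energy at least $w+\Delta$. Then, for all $\epsilon\in(0,1]$,*
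$$\frac1T\sum_{t=1}^T\Pr[f(x_t)\le\theta-5\epsilon]\le\frac{C}{\psi(\epsilon)}\left(\sqrt{\frac{\eta\log(1/\eta)}{\Delta}}+\frac{(1+\mathbb EP_T)\log T}{\Delta\,\eta^{3/2}\,T}\right),\tag{4}$$
*where $C$ depends only on $\alpha$ and $\kappa$. Moreover,*
$$\frac1T\sum_{t=1}^T\Pr[y_t>U_t(x_t)]\le\alpha+\frac{1+\mathbb EP_T}{\eta T}+\frac3{\sqrt T}.\tag{5}$$

The approximation error of the surrogate does not appear in (4). Inequality (5) shows that the slack preserves long-run coverage. Our main result identifies the inputs that calibration can reach.

**Theorem 2 (Characterization of no-regret kernels).** *Let Assumptions 1 and 2 hold.*

*(a) Take $\eta=1/\log T$ and $\rho=\sqrt\eta$. For every continuous $f$ and every stable surrogate,*
$$\max_{\mathcal S}f\le\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ef(x_t)\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ef(x_t)\le\max_{\mathcal C}f,\tag{6}$$
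*where $\max_\emptyset f=0$. Furthermore, $\frac1T\sum_t\mathbb E\operatorname{dist}(x_t,\mathcal C)\to0$.*

*(b) If $\mathcal S\ne\mathcal X$, there are a continuous $f$ and a stable surrogate for which $R_T=T$ for all $T$, $\eta$ and $\rho$.*

*Hence CUBO can be tuned to have $R_T=o(T)$ for all continuous objectives and all stable surrogates if and only if $\mathcal S=\mathcal X$.*

Neither end of (6) involves the GP. A suitable localization kernel therefore repairs any stable surrogate, while a kernel with $\mathcal C\ne\mathcal X$ can defeat even the exact surrogate $s_n=f$.

To measure how efficiently calibration explores, we now remove both the GP and the slack. Let $\mathcal X=[0,1]^d$. Call $k$ *periodic* if
$$k(x,x')=\sum_{\omega\in\mathbb Z^d}\hat k(\omega)e^{2\pi i\omega\cdot(x-x')}$$
with positive summable coefficients. For such a kernel and a constant surrogate, any solution of (2) remains a solution after a shift modulo 1. We break ties between sites by fixing one solution and applying an independent uniform shift.

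**Theorem 3 (Near-minimax rate from calibration alone).** *Let Assumption 1 hold with $\psi(\epsilon)=m\epsilon$, and suppose that $f(x)\ge f^*-L_f\|x-x^*\|^\beta$ for some $x^*\in\mathcal X$ and $\beta>0$. Let $k$ be a periodic kernel satisfying Assumption 2, with $\hat k(\omega)\ge c_k\|\omega\|^{-d-\beta}$ for some $c_k>0$ and all $\omega\ne0$. Run CUBO with*
$$\rho=0,\qquad\eta=\frac{8\log T}{mT},\qquad s_n\equiv B\sim\mathrm{Unif}[1,2].$$
*Let $\hat x$ be drawn uniformly from the queries with $T/2<t\le T$. Then, for $T\ge T_0$,*
$$\mathbb E[f^*-f(\hat x)]\le C\Big(\frac{\log T}{T}\Big)^{\beta/(2\beta+d)},$$
*where $C$ and $T_0$ depend only on $\alpha,m,k,d,\beta,L_f$.*

For $\beta\le1$ and Gaussian noise, the worst-case simple regret of every algorithm over a $\beta$-Hölder ball is at least of order $T^{-\beta/(2\beta+d)}$ [18]. The tuning uses neither $\beta$ nor $L_f$, and Section V gives one kernel that serves all $\beta$. For comparison, the bound of [8] on this class has $\log^2T$ in place of $\log T$. The methods of [8], [9] do, however, achieve better exponents for objectives with few near-optimal points.

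## V. Results for Specific Kernels

**Proposition 1.**

*(a) For the RBF kernel $\kappa\exp(-\|x-x'\|^2/l^2)$ on a box, $\mathcal C$ is a finite product grid. If $l$ is at least $\sqrt2$ times the longest side, then $\mathcal C$ is the set of vertices.*

*(b) Let $\mathcal X$ be convex with nonempty interior, and let $d\ge2$. If $k(x,x')=\tilde k(\|x-x'\|)$, where $\tilde k$ is Lipschitz and has a negative derivative on $(0,\infty)$, then $\mathcal C\ne\mathcal X$.*

*(c) For a periodic kernel on $[0,1]^d$, we have $\mathcal S=\mathcal X$ and $V\equiv w$.*

Part (a) is a product version of facts known on intervals from the study of Gaussian minima [12], [19]. It covers the kernel used in [1]. By Theorem 2(a), CUBO with this kernel does no better in the long run than the best point of a fixed grid.

This failure also occurs without slack. With a constant surrogate, (7) below gives $V(z_{n+1})-w\le\kappa\sqrt{(1+\log n)/n}$. The number of sites outside any given neighborhood of the grid is therefore bounded, uniformly in $T$, $\eta$, $\rho$ and the data.

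Part (b) covers the RBF and Cauchy kernels and the Matérn kernels of order $\nu\ge1/2$, at every length scale. The condition $d\ge2$ is needed, since the exponential kernel on an interval has a unique equilibrium measure of full support [12].

Part (c) gives a repair. Replace a kernel by the sum of its integer translates, an operation used for a different purpose in [7]. The objective need not be periodic. The periodized Matérn kernel of order $\nu$ has $\hat k(\omega)\asymp\|\omega\|^{-d-2\nu}$, so Theorem 3 applies whenever $\beta\ge2\nu$. Mixing the unit-diagonal versions of orders $1/j$ with weights $2^{-j}$ gives a kernel that works for every $\beta>0$.

## VI. Conclusion

When an optimizer acts on a locally calibrated upper bound, the equilibrium measures of the localization kernel determine what it can find. Full support is necessary and sufficient for sublinear regret under arbitrary stable misspecification. Periodic kernels have this property, and the usual radial kernels do not.

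The results are theoretical and make no claim about short horizons. It remains open whether the characterization extends to refitting at every round and to the denoised acquisition function of LOCBO. We also do not know whether the rate of Theorem 3 can be retained while benefiting from an accurate GP.

## Appendix

### A. Proof of Lemma 1

Let $v_t$ be the GP posterior variance at $x_t$ before round $t$, and let $r_t$ be the prediction residual. The posterior covariance between $x_t$ and any input is at most $C\sqrt{v_t}$ in absolute value. In supremum norm, round $t$ therefore moves the mean by at most $C\sqrt{v_t}|r_t|/(v_t+\sigma^2)$, and the predictive standard deviation by at most $Cv_t$.

With $\mathbf K$ the GP Gram matrix, the Cholesky factorization gives, for any data,
$$\sum_t\frac{r_t^2}{v_t+\sigma^2}=\mathbf y^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y\le\sigma^{-2}\sum_ty_t^2.$$
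Skipping refits cannot increase the total movement. By Cauchy–Schwarz,
$$P_T\le C\Big(1+\sum_tv_t+\Big(\sum_tv_t\sum_ty_t^2\Big)^{1/2}\Big).$$

Let $\upsilon$ be the Hölder exponent, and partition $\mathcal X$ into $O(r^{-d})$ cells of diameter at most $r$. If $j\ge1$ earlier queries lie in the cell of $x_t$, comparison with the predictor that averages their observations gives $v_t\le Cr^\upsilon+\sigma^2/j$. Hence $\sum_tv_t\le C(Tr^\upsilon+r^{-d}\log T)$ for every query sequence. Taking $r=T^{-1/(d+\upsilon)}$ and applying Jensen's inequality proves the claim. ∎

### B. Proof of Lemma 2

By (1),
$$U_t=s_{n(t)}+\rho\eta(t-1)-h\sum_{i<t}(I_{i+1}-I_i)K(x_i,\cdot).$$
The sequence $I_t$ is integer-valued and increases in steps of one, so $I_{\tau_n}=n-1$.

Assume the claim before round $t$. The increments of $I$ sum to $1$ over each completed visit, and to $-J_t$ over the current one. This gives (3). If $t=\tau_n$, then $J_t=0$ and (2) follows. Otherwise, $z_n$ maximizes both the function in (2) and $K(z_n,\cdot)$. It therefore maximizes $U_t$, and the tie rule gives $x_t=z_n$. ∎

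### C. Distribution of the Sites

Let $\ell_n$ be the maximum value in (2). Let $\mu_{a,W}$ be the empirical measure of $z_a,\dots,z_{a+W-1}$, and set $H_{a,W}=\|\mu_{a,W}\|^2-w\ge0$. Abbreviate $\mu_n=\mu_{1,n}$ and $H_n=H_{1,n}$.

**Lemma 3.** *Let $z_1,\dots,z_N$ be any sequence satisfying (2), and let $P=\|s_1\|_\infty+\sum_{n=2}^Np_n$. Fix an equilibrium measure $\mu^\star$. Put $\Omega_n=(s_n(z_n)-\int s_n\,d\mu^\star)/h$ and $\Omega=\max(0,\Omega_1,\dots,\Omega_N)\le2P/h$. Then, for $n\le N$ and $n<N$ respectively,*
$$nH_n\le(\kappa+2\Omega)(1+\log n),\qquad V(z_{n+1})-w\le\frac{\Omega_{n+1}}n+\sqrt{\kappa H_n}.\tag{7}$$
*For $W\le N$,*
$$\sum_{a=1}^{N-W+1}H_{a,W}\le\frac{2\kappa N}W+\Gamma,\qquad\Gamma=\Big(2\kappa+\frac{16P}h\Big)(1+\log N).\tag{8}$$
*If $V\equiv w$ and all $s_n$ equal the same constant, then (8) holds with $\Gamma=0$.*

The first bound in (7) is the usual conditional gradient estimate. Bound (8) extends such control to most windows of consecutive sites.

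*Proof.* Comparing the maximum in (2) with its $\mu^\star$-average gives
$$n\langle\mu_n,\delta_{z_{n+1}}-\mu^\star\rangle\le\Omega_{n+1}.\tag{9}$$
Expand $\|n\mu_n+\delta_{z_{n+1}}\|^2$, and use (9) together with $2\langle\mu_n,\mu^\star\rangle\le2w+H_n$. This yields
$$(n+1)^2H_{n+1}\le n(n+1)H_n+\kappa+2\Omega.$$
Since $H_1\le\kappa$, the first bound in (7) follows. Because $V\ge w$, we have $\|\mu_n-\mu^\star\|^2\le H_n$ and $\|\delta_z-\mu^\star\|^2\le\kappa$. The second bound now follows from $V(z)-w=\langle\mu^\star,\delta_z-\mu^\star\rangle$, (9) and Cauchy–Schwarz.

For (8), let $P'=\sum_{n=2}^Np_n$. Define $D_n$ as $\ell_n+h\bar w(n-1)$ minus the minimum of this quantity over $n\le N$, so that $D_n\ge0$. For $j\ge a$, evaluate at $z_j$ the function maximized by $z_a$. This gives
$$h\sum_{a\le i<j}\big(k(z_i,z_j)-w\big)\le D_a-D_j+\sum_{a<i\le j}p_i.$$
Summing over $a\le j<a+W$,
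$$\frac h2\big(W^2H_{a,W}-W\kappa\big)\le\sum_{i=0}^{W-1}(D_a-D_{a+i})+W\sum_{a<i<a+W}p_i.\tag{10}$$
The case $a=1$ shows that $\sum_{j\le W}D_j\le W(D_1+P'+h\kappa/2)$.

Now sum (10) over $a$. For each $i$, the sum of $D_a-D_{a+i}$ telescopes to at most $\sum_{j\le W}D_j$. Each $p_i$ occurs in at most $W$ windows. Therefore
$$\sum_aH_{a,W}\le\frac{\kappa N}W+\kappa+\frac{2D_1+4P'}h.$$
Averaging the function in (2) against $\mu_n$ gives $\ell_{n+1}+h\bar wn\ge-P-hnH_n$. Since $\ell_1\le P$, (7) implies $D_1\le2P+(h\kappa+4P)(1+\log N)$, which proves (8).

In the special case, $P'=0$. Averaging against $\mu^\star$ gives $\ell_{n+1}+h\bar wn\ge\ell_1$, so $D_1=0$. ∎

### D. Duration of the Visits

Define the *base level* $b_t$ and the *excess* $u_t$ by
$$b_t=\ell_{n(t)}+\rho\eta(t-1),\qquad u_t=U_t(x_t)-f(x_t)=b_t+h\bar\kappa J_t-f(x_t).$$
Then $e_t=\mathbb 1\{\xi_t>u_t\}$. We let the algorithm run beyond round $T$ when defining visit lengths.

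**Lemma 4.** *Fix $\epsilon\in(0,1]$ and write $\psi=\psi(\epsilon)$. Parts (a) and (b) are conditional on the history at the start of visit $n$.*

*(a) Let $L\ge1$ be an integer with $L\rho\eta\le\epsilon/2$ and $2L\le\exp(\psi\epsilon/(2\eta\bar\kappa))$. If $u_{\tau_n}\le-2\epsilon$, then $\Pr[\Lambda_n>L]\ge\alpha\psi/4$.*

*(b) If $u_{\tau_n}\ge\epsilon$, then $\mathbb Ee^{\lambda\Lambda_n}\le e^{2\lambda\alpha/\psi}$ for $0\le\lambda\le\psi^2$, and $\mathbb E\Lambda_n\le2\alpha/\psi$.*

*(c) For every $n_0\le\infty$,*
$$\psi\,\mathbb E\#\{t\le T:n(t)\le n_0,\ u_t\ge\epsilon\}\le\alpha\,\mathbb E\min(N,n_0)+(\rho+2\eta\bar\kappa/\epsilon)T.$$

*Proof.* Let $X_i$ be the sum of $e_t-\alpha$ over the first $\min(i,\Lambda_n)$ rounds of the visit. For $i<\Lambda_n$, we have $X_i\ge0$ and
$$u_{\tau_n+i}=u_{\tau_n}+\eta\bar\kappa X_i+\rho\eta i.$$
For $i\ge\Lambda_n$, we have $X_i=-\alpha$.

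(a) Put $M_i=e^{-\psi X_i}$, and let $i<\min(L,\Lambda_n)$. If $\eta\bar\kappa X_i\le\epsilon/2$, the excess is at most $-\epsilon$. The next increment of $X$ then has conditional mean at least $\psi$, and by Hoeffding's lemma $M$ does not increase in conditional mean. Otherwise $M_i\le1/(2L)$, so $M_{i+1}-M_i\le(e^{\alpha\psi}-1)/(2L)$. Hence
$$e^{\alpha\psi}\Pr[\Lambda_n\le L]\le\mathbb EM_L\le\tfrac12(1+e^{\alpha\psi}),$$
and $\Pr[\Lambda_n>L]\ge(1-e^{-\alpha\psi})/2\ge\alpha\psi/4$.

(b) Throughout the visit, the increments of $X$ have conditional mean at most $-\psi$. By Hoeffding's lemma, $\exp(2\lambda X_i/\psi+\lambda\min(i,\Lambda_n))$ is a supermartingale. Use $X_i\ge-\alpha$ and let $i\to\infty$. Jensen's inequality gives the bound on the mean.

(c) Let $\Phi$ have derivative $\min(1,u^+/\epsilon)$, and put $u_t'=u_t+\eta\bar\kappa(e_t-\alpha)+\rho\eta$. Since $|u_t'-u_t|\le2\eta\bar\kappa$, Assumption 1 gives
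$$\mathbb E[\Phi(u_t')-\Phi(u_t)\mid\mathcal F_{t-1}]\le-\eta\bar\kappa\psi\,\mathbb 1\{u_t\ge\epsilon\}+\rho\eta+2\eta^2\bar\kappa^2/\epsilon.$$
Within a visit, $u_{t+1}=u_t'$. The differences therefore telescope, and over any initial part of a visit their sum is at least $-h\bar\kappa$. Sum over the rounds $t\le T$ with $n(t)\le n_0$, which is a predictable condition, and divide by $\eta\bar\kappa$. ∎

### E. Proof of Theorem 1

Write $\psi=\psi(\epsilon)$, $\chi=\sqrt{\eta/\Delta}/\psi$ and $\Pi=(1+P_T)\log T$. We may assume $\chi\sqrt{\log(1/\eta)}\le c_0$ for a small constant $c_0(\alpha,\kappa)$, since otherwise (4) is trivial. In particular, $\chi\le c_0$ and $\eta\log(1/\eta)\le c_0^2\psi^2$.

Set $W=\lceil1/(\chi\Delta)\rceil$ and $L=\lfloor\epsilon/(2\rho\eta)\rfloor$. For small $c_0$,
$$\frac1{W\Delta}\le\chi,\qquad\eta W\le2\chi\psi^2,\qquad Wh\bar\kappa\le\frac\epsilon2,\qquad L\ge\frac\epsilon{4\rho\eta}\ge1.$$
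Also $2L\le\eta^{-3/2}\le\exp(\psi\epsilon/(2\eta\bar\kappa))$, so Lemma 4(a) applies. From (2),
$$\ell_{n+1}\ge\ell_n-h\bar\kappa-p_{n+1},\qquad\ell_N\le P_T-h(N-1).\tag{11}$$

*Step 1: few visits start far below the objective.* Let $G$ count the visits $n\le N$ with $u_{\tau_n}\le-2\epsilon$. At most $T/L+1$ of the first $N$ visits are longer than $L$. Lemma 4(a) thus gives $\mathbb EG\le4(T/L+1)/(\alpha\psi)$, and so
$$hW\,\mathbb EG\le C\chi(\rho\eta T+1).\tag{12}$$

*Step 2: few visits start at a low level.* Let $Q$ count the indices $n<N$ with $b_{\tau_{n+1}}<\theta-3\epsilon$. Discard those with $n<W$, and those with $\sum_{i=n-W+2}^{n+1}p_i>\epsilon/2$. At most $W+2WP_T/\epsilon$ indices are discarded.

For a remaining index $n$, (11) shows that the visits $n-W+1,\dots,n$ all start with base level below $\theta-2\epsilon$. If one of their sites has $f>\theta$, that visit is counted in $G$. Otherwise $H_{n-W+1,W}\ge\Delta$. Each visit belongs to at most $W$ windows, so (8) yields
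$$hQ\le hWG+2\kappa\chi hN+C\Pi/\Delta.\tag{13}$$

*Step 3: little time is spent at a low level.* Let $Z_t=(\theta-3\epsilon-b_t)^+$. In each round, the slack reduces $Z_t$ by $\min(Z_t,\rho\eta)$. A change of visit can then increase it only at an index $n$ counted in $Q$, and by at most $h\bar\kappa+p_{n+1}$. Since $Z_1\le1+\|s_1\|_\infty$,
$$Z_T+\sum_{t<T}\min(Z_t,\rho\eta)\le Y:=1+P_T+h\bar\kappa Q.$$
In particular, $b_T\ge-3-Y$. Using $\rho\eta\le\epsilon$ and (11), we obtain
$$\#\{t\le T:b_t\le\theta-4\epsilon\}\le\frac Y{\rho\eta},\qquad hN\le4+P_T+\rho\eta T+Y.\tag{14}$$
Insert the second inequality into (13). For small $c_0$, the resulting term $2\kappa\bar\kappa\chi Y$ in the bound on $Y$ can be absorbed. Together with (12), this gives
$$\mathbb EY\le C(\chi\rho\eta T+\mathbb E\Pi/\Delta),\qquad h\,\mathbb EN\le C(\rho\eta T+\mathbb E\Pi/\Delta).$$

*Step 4: conclusion.* If $f(x_t)\le\theta-5\epsilon$, then either $b_t\le\theta-4\epsilon$ or $u_t\ge\epsilon$. By (14) and Lemma 4(c), the expected fraction of such rounds is at most
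$$C\Big(\chi+\frac{\mathbb E\Pi}{\Delta\rho\eta T}\Big)+\frac C\psi\Big(\rho+\frac\eta\epsilon+\frac{\mathbb E\Pi}{\Delta\eta T}\Big).$$
Since $\eta/\epsilon\le\sqrt\eta=\rho$, this proves (4).

*Coverage.* We adapt the boundedness argument of [10]. Let $E_t=\sum_{i<t}(e_i-\alpha)=-\alpha I_t$. By (3), $U_t(x_t)\ge-P_T+\eta\bar\kappa E_t$ for $t\le T$. Let $t_0$ be the last $t\le T$ with $E_t\le(1+P_T)/\eta$. For $t_0<t\le T$ we have $u_t>0$, so $\mathbb E[e_t\mid\mathcal F_{t-1}]\le\alpha$. Hence, pathwise,
$$E_{T+1}\le\frac{1+P_T}\eta+1+2\max_{t\le T}\Big|\sum_{i\le t}\big(e_i-\mathbb E[e_i\mid\mathcal F_{i-1}]\big)\Big|.$$
By Doob's inequality, the maximum has mean at most $\sqrt T$. This proves (5). ∎

### F. Proof of Theorem 2

*Lower bound in (a).* Let $0\le\theta<\max_{\mathcal S}f$. The open set $\{f>\theta\}$ meets $\mathcal S$, so no equilibrium measure is supported on $\{f\le\theta\}$. The probability measures on the latter set form a weakly compact family, and the energy is weakly continuous. Theorem 1 therefore applies with some $\Delta>0$. By Assumption 3, the right side of (4) tends to zero. Let $\epsilon\downarrow0$ and $\theta\uparrow\max_{\mathcal S}f$.

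*Upper bound in (a).* Put $n_0=\lceil T^{(1+\gamma)/2}\rceil$. In a round with $n(t)\le n_0$, (3) gives
$$u_t\ge\rho\eta(t-1)-P_T-h\bar\kappa n_0-1.$$
At most $1+(2+P_T+h\bar\kappa n_0)/(\rho\eta)$ of these rounds have $u_t<1$, and this number has mean $o(T)$. By Lemma 4(c) with $\epsilon=1$, the expected number with $u_t\ge1$ is also $o(T)$.

In a round with $n(t)>n_0$, (7) gives
$$V(x_t)-w\le\frac{2P_T}{hn_0}+\sqrt{\frac{\kappa(\kappa+4P_T/h)(1+\log T)}{n_0}},$$
and the mean of the right side tends to zero. Since $0\le V-w\le\kappa$, we conclude that $\frac1T\sum_t\mathbb E[V(x_t)-w]\to0$. Outside any neighborhood of $\mathcal C$, the function $V-w$ is bounded away from zero. Both remaining claims follow.

*(b)* Choose $\mu^\star$ without full support. Let $\phi:\mathcal X\to[0,1]$ be continuous, zero on $\operatorname{supp}\mu^\star$, and equal to one on a nonempty relatively open set $O$. Take
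$$s_n=-q_n\phi,\qquad q_n=(1+\kappa)\sqrt{n(1+\log n)}.$$
This surrogate is stable because $P_T\le q_T$.

We have $\phi(z_1)=0$ and $\Omega_n=-q_n\phi(z_n)/h\le0$, so $\Omega=0$. By (7), $V\ge w$ and $h\le1$,
$$q_{n+1}\phi(z_{n+1})\le\kappa\sqrt{n(1+\log n)}<q_{n+1}.$$
Thus $O$ is never queried. Any continuous $f$ that vanishes outside $O$ and has maximum one gives $R_T=T$. ∎

### G. Proof of Theorem 3

Let $T$ be large, and set $\epsilon_0=\eta^{\beta/(2\beta+d)}$ and $\bar\ell_n=B-h\bar w(n-1)$. Given $B$ and the shift, all sites and levels are deterministic.

By Proposition 1(c), $V\equiv w$, so
$$\ell_{n+1}-\bar\ell_{n+1}=hn\max_x\langle\mu^\star-\mu_n,\delta_x\rangle.$$
The function being maximized has $\mu^\star$-average zero and is at most $\sqrt{\kappa H_n}$. Let $N_0=\lfloor4/(h\bar w)\rfloor$. By (7) with $\Omega=0$,
$$\ell_n\ge\bar\ell_n\ \text{ for all }n,\qquad\ell_n-\bar\ell_n\le C\sqrt{\eta\log(1/\eta)}\le\epsilon_0\ \text{ for }n\le N_0.\tag{15}$$

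*Step 1: the level approaches $f^*$ by round $T/2$.* Let $n_*$ be the first index with $\bar\ell_n\le f^*+\epsilon_0$. A visit $n<n_*$ starts with excess at least $\gamma_n=\min(1,\bar\ell_n-f^*)\ge\epsilon_0$. Comparison with an integral gives
$$\sum_{n<n_*}\frac{2\alpha}{m\gamma_n}\le\frac{2\alpha}m\Big(\frac1{\epsilon_0}+\frac{1+\log(1/\epsilon_0)}h\Big)\le\frac{2\log T}{m\eta}=\frac T4.$$
Apply Lemma 4(b) to these visits in turn, with $\lambda=m^2\epsilon_0^2$. By Markov's inequality, their total length exceeds $T/2$ with probability at most $\exp(-m^2\epsilon_0^2T/4)\le\epsilon_0$.

*Step 2: the level does not fall far below $f^*$.* Let $\Xi=\min(1,(f^*-\bar\ell_N)^+)$, and fix $\epsilon\in[\epsilon_0,1/5]$. Let $a$ be the first index with $\bar\ell_a\le f^*-4\epsilon$, and let $W=\lfloor\epsilon/(h\bar w)\rfloor$. Every $n\in[a,a+W)$ satisfies $\bar\ell_n>f^*-5\epsilon$ and $n\le N_0$. By (15), it also satisfies $\ell_n\le f^*-3\epsilon$.

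Let $G$ count the indices in this window with $f(z_n)\ge f^*-\epsilon$. Their visits start with excess at most $-2\epsilon$. If $\Xi>5\epsilon$, all of these visits have ended before round $T$. Lemma 4(a) applies with $L=T$, because $\epsilon_0^2/\eta$ grows polynomially in $T$. Hence
$$\Pr[\Xi>5\epsilon]\le\mathbb E\exp(-\alpha m\epsilon G/4).\tag{16}$$

The set $\{f\ge f^*-\epsilon\}$ contains a cube of side $r=c\epsilon^{1/\beta}$. Rescale a fixed smooth bump to obtain a function $0\le\phi\le1$ supported inside this cube. Its integral is $c'r^d$, and for $\omega\ne0$,
$$|\hat\phi(\omega)|^2\le Cr^{2d}(r\|\omega\|)^{-d-\beta}\le Cr^{d-\beta}\hat k(\omega).$$
Put $G'=\sum_{n=a}^{a+W-1}\phi(z_n)\le G$. Given $B$, its mean over the shift is $c'Wr^d$. By Parseval's identity and (17) below, its variance is
$$W^2\sum_{\omega\ne0}|\hat\phi(\omega)|^2|\hat\mu_{a,W}(\omega)|^2\le Cr^{d-\beta}W^2H_{a,W}.$$

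For each fixed $i$, the number $H_{i,W}$ depends neither on $B$ nor on the shift, and $\Pr[a=i]\le h\bar w$. Thus (8) with $\Gamma=0$ gives $\mathbb EH_{a,W}\le8\kappa/W$. By Chebyshev's inequality and (16),
$$\Pr[\Xi>5\epsilon]\le\frac C{Wr^{d+\beta}}+e^{-c\epsilon Wr^d}\le C\Big(\frac{\epsilon_0}\epsilon\Big)^{2+d/\beta}.$$
Integrating over $\epsilon$ gives $\mathbb E\Xi\le C\epsilon_0$.

*Step 3: poor sites are left quickly.* Let $\zeta_n=\min(1,(\bar\ell_n-f(z_n))^+)$. For $t\le T$,
$$f^*-f(x_t)\le\Xi+\zeta_{n(t)}.$$
By (15) and Lemma 4(b), $\zeta_n\Lambda_n$ has conditional mean at most $2\alpha/m$ whenever $\zeta_n>0$. An index $n\in[n_*,N]$ with $\zeta_n>0$ has $\bar\ell_n\in[f^*-\Xi,f^*+\epsilon_0]$, so there are at most $1+(\Xi+\epsilon_0)/h$ such indices. Whether $n$ is one of them is known when visit $n$ starts.

Combining the three steps and using $hT\ge1$,
$$\mathbb E[f^*-f(\hat x)]\le\epsilon_0+\mathbb E\Xi+\frac{4\alpha}{mT}\Big(1+\frac{\mathbb E\Xi+\epsilon_0}h\Big)\le C\epsilon_0.\qquad∎$$

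### H. Proof of Proposition 1

(a) For the $i$th side of the box, take an equilibrium measure of the one-dimensional kernel $e^{-(x-x')^2/l^2}$, with potential $V_i$ and energy $w_i>0$. The function $V_i$ is analytic on $\mathbb R$ and vanishes at infinity. It therefore equals $w_i$ at only finitely many points of that side.

The product measure has potential $\kappa\prod_iV_i(x_i)$, which is at least its energy $\kappa\prod_iw_i$. It is thus an equilibrium measure, and $\mathcal C=\prod_i\{V_i=w_i\}$.

If a side has length at most $l/\sqrt2$, equal masses at its endpoints have a symmetric, strictly concave potential on that side. They form an equilibrium measure, and $\{V_i=w_i\}$ consists of the two endpoints.

(b) Suppose that $V\equiv w$ on $\mathcal X$. By dominated convergence, $V$ is differentiable at every $x\in\mathbb R^d$ that is not an atom of $\mu^\star$, with
$$\nabla V(x)=\int\tilde k'(\|x-x'\|)\frac{x-x'}{\|x-x'\|}\,\mu^\star(dx').$$
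If $x\in\mathcal X$, this gradient vanishes, because the segments from $x$ into $\mathcal X$ span $\mathbb R^d$.

Since $d\ge2$, the boundary is uncountable and contains a point $z$ that is not an atom. Let $v$ be an outer normal at $z$. The integrand of $v\cdot\nabla V(z)$ is nonpositive, and it vanishes only on the supporting hyperplane. Hence $\mu^\star$ is concentrated on that hyperplane. At an interior point $x$, the integrand of $v\cdot\nabla V(x)$ is then strictly positive, which is a contradiction.

(c) For a probability measure $\mu$,
$$\|\mu\|^2=\hat k(0)+\sum_{\omega\ne0}\hat k(\omega)|\hat\mu(\omega)|^2.\tag{17}$$
The minimum $w=\hat k(0)$ is attained exactly when all Fourier coefficients with $\omega\ne0$ vanish, that is, by Lebesgue measure. This measure has full support and constant potential. ∎
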